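\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{prope}{Property}
\newtheorem{rem}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vect}{\operatorname{vec}}

\title{A Direct Stability Proof for Lyapunov-Based Physics-Informed\\
Deep Neural Networks with Skew Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed deep neural network (DNN) controllers build known
properties of a plant into online learning. Hart, Makumi, Kamalapurkar, and
Dixon designed such a controller for Euler-Lagrange systems. Their main
theorem gives asymptotic convergence of the tracking error and of a
skew-symmetric prediction error. This paper gives a shorter proof, with no
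Taylor expansion, no weight errors in the Lyapunov function, and no
invariance principle. The proof uses only the bounds on the activations and
their Jacobians, and the confinement of the weights by projection. If the
switching gains exceed explicit thresholds and the initial tracking error
lies in a prescribed ball, then along every complete solution the tracking
error decays exponentially and the prediction error vanishes in finite time.
The original theorem is stated in terms of unevaluated majorants. It follows,
on its whole set of initial conditions, once these majorants are chosen above
explicit lower bounds, which is always possible.
\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) can compensate for unknown dynamics while their
weights are tuned online. Update laws for all layers were derived from a
Lyapunov analysis in \cite{Patil2022}, and the result in \cite{Hart2023}
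assigns one DNN to each term of the Euler-Lagrange equation. The work in
\cite{Hart2025} adds a prediction error which measures how far the estimated
inertia and centripetal-Coriolis matrices are from satisfying the
skew-symmetry relation. The resulting controller is called the Skew-Symmetric
Lyapunov-based physics-informed neural network (SS-LbPINN), and
\cite[Thm.~1]{Hart2025} states that its tracking and prediction errors tend
to zero.

The proof in \cite{Hart2025} linearizes each DNN in its weights and cancels
the linear terms with the update laws. The Taylor remainders are bounded with
the Hessian estimates of \cite{Patil2025}, and the time derivative of one
remainder is bounded with third derivatives of the activations. These bounds
are split into constant and state-dependent parts. The Lyapunov derivative is
only negative semidefinite, so the last step is the nonsmooth
LaSalle-Yoshizawa corollary of \cite{Fischer2013}.

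Adaptive robust control suggests another route. When projection confines the
parameter estimates, robust feedback can provide tracking guarantees however
the estimates move. This idea was developed for manipulators in
\cite{Yao1996} and for multilayer networks in \cite{Gong2000}. It is used
below together with the energy argument of \cite{Slotine1987} and the
classical reaching condition for sliding modes \cite{Utkin1992}.

The contribution of this paper is to show that this route applies to the
unmodified SS-LbPINN. Each DNN output is bounded by a constant, and the weight
velocity cancels from the prediction error dynamics. The closed loop can
therefore be treated as a cascade, with one differential inequality for the
tracking error and one for the prediction error. For switching gains above
explicit thresholds and initial errors in a prescribed ball,
Theorem~\ref{thm:main} gives exponential and finite-time convergence,
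respectively, along complete solutions. Corollary~\ref{cor:orig} then gives
\cite[Thm.~1]{Hart2025}, with the unevaluated majorants of that theorem chosen
to satisfy the lower bounds in \eqref{eq:norm}. Section~\ref{sec:compare},
which is not needed for the proof, shows that this choice costs nothing unless
a weight bound is small (below $1/2$ for tanh networks).

\section{Problem Formulation}

The plant, controller, estimator, and update laws are those of
\cite{Hart2025}.

\subsection{Notation and Preliminaries}

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and
$\|\cdot\|_1$ is the $1$-norm. Column stacking is written $\vect(\cdot)$ and
the Kronecker product $\otimes$, so that $Au=(u^\top\otimes I_n)\vect(A)$ for
$A\in\mathbb{R}^{n\times n}$ and $u\in\mathbb{R}^n$. The function $\sgn$ acts
entrywise. Along a solution, $\sgn(0)$ may take any value in $[-1,1]$. For
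every such choice,
\begin{equation}
u^\top\sgn(u)=\|u\|_1\geq\|u\|.\label{eq:sgn}
\end{equation}

\subsection{Deep Neural Network (DNN) Model}

For $i\in\mathcal{I}\triangleq\{M,C,G,F\}$, the DNN
$\Phi_i(x,\theta)\triangleq\Phi_{h_i,i}\in\mathbb{R}^{L_{out,i}}$ has
$h_i\geq1$ hidden layers and is given by
\begin{equation}
\Phi_{0,i}\triangleq v_{0,i}^\top[x^\top,1]^\top,\qquad
\Phi_{j,i}\triangleq v_{j,i}^\top\phi_{j,i}(\Phi_{j-1,i}),
\quad j=1,\dots,h_i.\label{eq:dnn}
\end{equation}
The vector $\theta$ stacks the entries of the matrices $v_{j,i}$ and ranges
over $\Theta_i\triangleq\{\theta:\|\theta\|\leq\bar\theta_i\}$, where
$\bar\theta_i>0$. The weight Jacobian is
$\Phi_i'\triangleq\partial_\theta\Phi_i$.

\begin{assum}\label{as:act}
The activations are smooth, and there are constants
$\mathfrak{a}_0,\mathfrak{b}_0$ with $\|\phi_{j,i}\|\leq\mathfrak{a}_0$ and
$\|\phi_{j,i}'\|\leq\mathfrak{b}_0$ everywhere.
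\end{assum}

If $\theta\in\Theta_i$, then $\|v_{j,i}\|\leq\bar\theta_i$ for every $j$. The
last layer of \eqref{eq:dnn} and the chain rule therefore give, for all $x$,
\begin{equation}
\|\Phi_i(x,\theta)\|\leq\mathfrak{a}_0\bar\theta_i,\qquad
\|\partial_x\Phi_i(x,\theta)\|\leq\mathfrak{b}_0^{h_i}\bar\theta_i^{h_i+1}.
\label{eq:size}
\end{equation}
The first of these bounds is also noted in \cite[Lem.~1]{Patil2025}.

\subsection{Model Dynamics and Control Objective}

The plant is
\begin{equation}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)=\tau,\qquad q\in\mathbb{R}^n,
\label{eq:plant}
\end{equation}
where $M$ is continuously differentiable and $C,G,F$ are continuous. It has
the two standard properties below.

\begin{prope}\label{pr:inertia}
$M(q)$ is symmetric, with eigenvalues in a fixed interval
$[m_1,m_2]\subset(0,\infty)$.
\end{prope}

\begin{prope}\label{pr:skew}
$u^\top(\dot M-2C)u=0$ for every $u\in\mathbb{R}^n$.
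\end{prope}

The desired trajectory $q_d$ is twice continuously differentiable, with
$\|q_d\|\leq\overline{q_d}$, $\|\dot q_d\|\leq\overline{\dot q_d}$, and
$\ddot q_d$ bounded. The errors to be driven to zero are
\[
e\triangleq q-q_d,\qquad r\triangleq\dot e+\alpha e,\qquad
y\triangleq[e^\top,r^\top]^\top,
\]
where $\alpha>0$. Define the inputs $x_M\triangleq x_G\triangleq q$,
$x_C\triangleq[q^\top,\dot q^\top]^\top$, and $x_F\triangleq\dot q$. Let
$\mathcal{F}_M,\mathcal{F}_C,\mathcal{F}_G,\mathcal{F}_F$ stand for
$\vect(M),\vect(C),G,F$, and let
\[
Y_M\triangleq(\ddot q_d-\alpha\dot e)^\top\otimes I_n,\qquad
Y_C\triangleq(\dot q_d-\alpha e)^\top\otimes I_n,\qquad
Y_G\triangleq Y_F\triangleq I_n.
\]
Since $\dot q=r+\dot q_d-\alpha e$, the plant \eqref{eq:plant} reads
$M\dot r=\tau-Cr-\sum_{i\in\mathcal{I}}Y_i\mathcal{F}_i(x_i)$.

\subsection{Adaptive Physics-Informed Control Development}

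Fix $\chi>0$. The approximation domain $\Omega_i$ is the ball about the origin
of radius $\chi+\overline{q_d}$ for $i\in\{M,G\}$, of radius
$(\alpha+1)\chi+\overline{\dot q_d}$ for $i=F$, and of radius
$(\alpha+2)\chi+\overline{q_d}+\overline{\dot q_d}$ for $i=C$. By the triangle
inequality, $\|y\|<\chi$ implies $x_i\in\Omega_i$ for all $i\in\mathcal{I}$.

\begin{assum}\label{as:approx}
For each $i\in\mathcal{I}$ there are $\theta_i^*\in\Theta_i$ and
$\overline{\varepsilon}_i$ such that
$\varepsilon_i\triangleq\mathcal{F}_i-\Phi_i(\cdot,\theta_i^*)$ satisfies
$\|\varepsilon_i\|\leq\overline{\varepsilon}_i$ on $\Omega_i$.
\end{assum}

\begin{rem}
The assumptions in \cite{Hart2025} also bound $\phi_{j,i}''$ and
$\phi_{j,i}'''$, and require
$\|\partial_x\varepsilon_i\|\leq\overline{\varepsilon_i'}$. The proof below
does not use these bounds.
\end{rem}

With weight estimates $\hat\theta_i$ and positive gains $k_1,\dots,k_4$, the
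controller is
\begin{equation}
\tau\triangleq\sum_{i\in\mathcal{I}}Y_i\Phi_i(x_i,\hat\theta_i)
-k_1r-e-\kappa\sgn(r),\qquad
\kappa\triangleq k_2+k_3\|Y_C\|+k_4\|Y_M\|.\label{eq:tau}
\end{equation}
The closed-loop tracking dynamics are therefore
\begin{equation}
\dot e=r-\alpha e,\qquad
M\dot r=-Cr-k_1r-e+\Delta-\kappa\sgn(r),\label{eq:loop}
\end{equation}
where $\Delta\triangleq\sum_{i\in\mathcal{I}}
Y_i\bigl(\Phi_i(x_i,\hat\theta_i)-\mathcal{F}_i(x_i)\bigr)$.

\section{Skew-Symmetric Prediction Error and Adaptive Update Laws}

\subsection{Skew-Symmetric Prediction Error Formulation}

Let $\xi\in\mathbb{R}^n$ have positive entries and let
$\gamma_1,\dots,\gamma_4>0$. The prediction error is
$\widetilde E\triangleq E-\widehat E$, where $E$ is the time integral of
$\xi^\top(\dot M-2C)\xi$ and
\begin{equation}
\begin{aligned}
\dot{\widehat E}&\triangleq(\xi\otimes\xi)^\top
\Bigl(\tfrac{d}{dt}\Phi_M(q,\hat\theta_M)-2\Phi_C(x_C,\hat\theta_C)
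+\mu\Bigr),\\
\mu&\triangleq-\Phi_M'\dot{\hat\theta}_M+\Bigl(\gamma_1\widetilde E
+(\gamma_2+\gamma_3+\gamma_4\|\dot q\|)\sgn(\widetilde E)\Bigr)\mathbf{1}.
\end{aligned}\label{eq:est}
\end{equation}
Here $\mathbf{1}\in\mathbb{R}^{n^2}$ is the vector of ones.\footnote{In
\cite{Hart2025} the scalar terms of $\mu$ are added to a vector, which is read
here entrywise. The subscript $V$ in the gain conditions of \cite{Hart2025} is
read as $C$, and the state $\zeta$ as stacking the weight errors.} Put
\[
g\triangleq(\xi\otimes\xi)^\top\mathbf{1}=\|\xi\|_1^2
\geq\|\xi\|^2=\|\xi\otimes\xi\|.
\]
Property~\ref{pr:skew} gives $E=0$, and the first term of $\mu$ cancels the
weight velocity in $\frac{d}{dt}\Phi_M$. Hence
\begin{equation}
\dot{\widetilde E}=-(\xi\otimes\xi)^\top w-g\Bigl(\gamma_1\widetilde E
+(\gamma_2+\gamma_3+\gamma_4\|\dot q\|)\sgn(\widetilde E)\Bigr),
\label{eq:Edot}
\end{equation}
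where
\[
w\triangleq\partial_x\Phi_M(q,\hat\theta_M)\dot q-2\Phi_C(x_C,\hat\theta_C).
\]
Neither the ideal weights nor the approximation errors appear in
\eqref{eq:Edot}.

\subsection{SS-LbPINN Weight Adaptation Laws}\label{sec:laws}

With positive definite gain matrices $\Gamma_i$, the weights evolve by
\begin{equation}
\dot{\hat\theta}_i\triangleq\operatorname{proj}\Bigl(\Gamma_i
\bigl(W_i\widetilde E-\Phi_i'^\top Y_i^\top r\bigr),\Theta_i\Bigr),
\qquad i\in\mathcal{I},\label{eq:laws}
\end{equation}
where $W_M\triangleq(\frac{d}{dt}\Phi_M')^\top(\xi\otimes\xi)$,
$W_C\triangleq-2\Phi_C'^\top(\xi\otimes\xi)$, and
$W_G\triangleq W_F\triangleq0$. The estimates start in $\Theta_i$, and the
projection operator \cite[App.~E]{Krstic1995} keeps them there:
\begin{equation}
\hat\theta_i(t)\in\Theta_i\quad\text{for all $t$ and all $i\in\mathcal{I}$}.
\label{eq:proj}
\end{equation}

A \emph{solution} is a locally absolutely continuous function
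$(y,\widetilde E,(\hat\theta_i)_{i\in\mathcal{I}})$ on an interval
$[t_0,t_f)$ which satisfies \eqref{eq:proj} and, almost everywhere,
\eqref{eq:loop} and \eqref{eq:Edot}. It is \emph{complete} if $t_f=\infty$.

As in \cite{Hart2025}, any reference to the Filippov regularization of the
full closed loop presupposes that \eqref{eq:laws}, which is implicit in
$\dot{\hat\theta}_M$, defines a measurable and locally bounded right-hand
side. Every Filippov solution is then a solution in the above sense, because
the signum terms enter \eqref{eq:loop} and \eqref{eq:Edot} affinely with
continuous coefficients. Theorem~\ref{thm:main} does not depend on this
convention.

\section{Stability Analysis}

Define the constants
\begin{align*}
d_i&\triangleq2\mathfrak{a}_0\bar\theta_i+\overline{\varepsilon}_i,
\qquad i\in\mathcal{I},\\
d_T&\triangleq\max\bigl\{\|\partial_x\Phi_M(x,\theta)u\|:
\|x\|\leq\overline{q_d},\ \|u\|\leq\overline{\dot q_d},\
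\theta\in\Theta_M\bigr\}.
\end{align*}
By \eqref{eq:size},
$d_T\leq\mathfrak{b}_0^{h_M}\bar\theta_M^{h_M+1}\overline{\dot q_d}$. Also let
$\underline m\triangleq\min\{1,m_1\}$, $\overline m\triangleq\max\{1,m_2\}$,
and $\lambda\triangleq\min\{\alpha,k_1\}$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:act} and \ref{as:approx} hold, and let
\begin{equation}
k_2\geq d_F+d_G,\qquad k_3\geq d_C,\qquad k_4\geq d_M,\qquad
\gamma_2+\gamma_3>d_T+2\mathfrak{a}_0\bar\theta_C.\label{eq:gains}
\end{equation}
Then every solution with
$\|y(t_0)\|<\sqrt{\underline m/\overline m}\,\chi$ is bounded on bounded time
intervals and satisfies
\begin{equation}
\|y(t)\|\leq\sqrt{\overline m/\underline m}\,\|y(t_0)\|
\exp\bigl(-\lambda(t-t_0)/\overline m\bigr),\qquad t\in[t_0,t_f).
\label{eq:exp}
\end{equation}
If the solution is complete, then $\widetilde E(t)=0$ for all sufficiently
large $t$.
\end{thm}

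\begin{proof}
\emph{Tracking error.} Let
$\mathcal{V}\triangleq\frac12e^\top e+\frac12r^\top Mr$. By
Property~\ref{pr:inertia},
$\frac12\underline m\|y\|^2\leq\mathcal{V}\leq\frac12\overline m\|y\|^2$.
While $\|y\|<\chi$, Assumption~\ref{as:approx}, \eqref{eq:size}, and
\eqref{eq:proj} give
\[
\|\Phi_i(x_i,\hat\theta_i)-\mathcal{F}_i(x_i)\|
\leq\|\Phi_i(x_i,\hat\theta_i)\|+\|\Phi_i(x_i,\theta_i^*)\|
+\overline{\varepsilon}_i\leq d_i,
\]
so $\|\Delta\|\leq\kappa$ by \eqref{eq:gains}. Using \eqref{eq:loop},
Property~\ref{pr:skew}, and \eqref{eq:sgn}, almost everywhere
\[
\dot{\mathcal{V}}=-\alpha\|e\|^2-k_1\|r\|^2+r^\top\Delta-\kappa\|r\|_1
\leq-\lambda\|y\|^2\leq-\frac{2\lambda}{\overline m}\mathcal{V}.
\]
Integration gives \eqref{eq:exp} up to the first time at which $\|y\|=\chi$.
The right-hand side of \eqref{eq:exp} is nonincreasing and starts below
$\chi$, so no such time exists.

\emph{Prediction error.} By \eqref{eq:Edot} and $\|\xi\otimes\xi\|\leq g$,
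\begin{equation}
\frac{d}{dt}|\widetilde E|\leq g\bigl(\|w\|-\gamma_2-\gamma_3\bigr)
\quad\text{almost everywhere on }\{t:\widetilde E(t)\neq0\}.\label{eq:reach}
\end{equation}
On the zero set of $\widetilde E$, the derivative of $|\widetilde E|$ vanishes
almost everywhere. By \eqref{eq:size} and \eqref{eq:exp}, $w$ is bounded, so
$|\widetilde E|$ grows at most linearly. Together with \eqref{eq:proj} and
\eqref{eq:exp}, this bounds the solution on bounded intervals.

If $t_f=\infty$, then \eqref{eq:exp} gives $q-q_d\to0$ and
$\dot q-\dot q_d\to0$. The map
$(x,u,\theta)\mapsto\partial_x\Phi_M(x,\theta)u$ is uniformly continuous on
compact sets, so
\[
\limsup_{t\to\infty}\|w(t)\|\leq d_T+2\mathfrak{a}_0\bar\theta_C
<\gamma_2+\gamma_3.
\]
The right-hand side of \eqref{eq:reach} is thus eventually below a negative
constant. Hence $|\widetilde E|$ reaches zero in finite time and stays there.
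\end{proof}

The control input is bounded as well, by \eqref{eq:size}, \eqref{eq:tau}, and
\eqref{eq:exp}.

To state the theorem of \cite{Hart2025}, let
$z\triangleq[y^\top,\widetilde E]^\top$, and let $\zeta$ stack $z$ and the
weight errors $\tilde\theta_i\triangleq\theta_i^*-\hat\theta_i$. Let
$\lambda_1\triangleq\min\{\alpha,k_1,g\gamma_1\}$, $\lambda_2>0$, and
\[
\beta_1\triangleq\tfrac12\min\bigl\{1,m_1,
\min_i\lambda_{\min}(\Gamma_i)\bigr\},\qquad
\beta_2\triangleq\tfrac12\max\bigl\{1,m_2,
\max_i\lambda_{\max}(\Gamma_i)\bigr\}.
\]
For a positive, strictly increasing, invertible function $P$, the radius and
the set of initial conditions are
\[
\chi\triangleq P^{-1}(\lambda_1-\lambda_2),\qquad
\mathcal{S}\triangleq\bigl\{\zeta:\|\zeta\|<\sqrt{\beta_1/\beta_2}\,\chi\bigr\}.
\]
In \cite{Hart2025}, $P$ must dominate certain remainder terms. Here it is
arbitrary.

The gain conditions involve positive design constants $c_{s,i},c_s,c_{sT}$ and
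the positive numbers
\[
\rho_{3,i}\triangleq\rho_{1,i}(0)+\rho_{2,i}(\overline{q_{d,i}}),\qquad
\rho_{3,T}\triangleq\rho_{T1}(0)
+\rho_{T2}(\overline{q_d}+\overline{\dot q_d}),
\]
where $\overline{q_{d,i}}$ bounds $\|x_i\|$ along the desired trajectory. The
functions $\rho_{1,i},\rho_{2,i},\rho_{T1},\rho_{T2}$ are positive
nondecreasing majorants of Taylor remainder terms. They are asserted to exist
in \cite{Hart2025} but are not evaluated. All that is needed of them here is
\begin{equation}
\rho_{3,i}\geq\frac{\mathfrak{a}_0}{2\bar\theta_i}\quad(i\in\mathcal{I}),
\qquad
2\bar\theta_M^2\rho_{3,M}+4\bar\theta_M^2\rho_{3,T}\geq d_T.\label{eq:norm}
\end{equation}
This can be arranged for every plant and every network. Adding positive
constants to $\rho_{2,i}$ and $\rho_{T2}$ preserves each inequality that they
are required to satisfy, and it leaves $P$, $\chi$, and $\mathcal{S}$
unchanged.

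\begin{cor}[{\cite[Thm.~1]{Hart2025}}]\label{cor:orig}
Choose the majorants so that \eqref{eq:norm} holds. Let
Assumptions~\ref{as:act} and \ref{as:approx} hold, let
$\zeta(t_0)\in\mathcal{S}$, and let
\begin{align*}
\lambda_1&>\lambda_2+P\bigl(\sqrt{\beta_2/\beta_1}\,\|z(t_0)\|\bigr),\\
k_2&>\textstyle\sum_{j\in\{F,G\}}\bigl(4\bar\theta_j^2\rho_{3,j}
+\overline{\varepsilon}_j+\tfrac12c_{s,j}\bigr),\\
k_3&>4\bar\theta_C^2\rho_{3,C}+\overline{\varepsilon}_C+\tfrac12c_{s,C},
\qquad
k_4>4\bar\theta_M^2\rho_{3,M}+\overline{\varepsilon}_M+\tfrac12c_{s,M},\\
\gamma_2&>2\bar\theta_M^2\rho_{3,M}+4\bar\theta_M^2\rho_{3,T}
+\tfrac12c_{sT}+\tfrac12c_s,\\
\gamma_3&>8\bar\theta_C^2\rho_{3,C}+\overline{\varepsilon}_C+\tfrac12c_{s,C},
\qquad\gamma_4>\overline{\varepsilon_M'}.
\end{align*}
Then every maximal solution of the Filippov regularization of
\eqref{eq:plant}, \eqref{eq:tau}, \eqref{eq:est}, and \eqref{eq:laws},
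understood as in Section~\ref{sec:laws}, is complete, and
$\|e(t)\|\to0$, $\|r(t)\|\to0$, and $|\widetilde E(t)|\to0$ as $t\to\infty$.
\end{cor}

\begin{proof}
By \eqref{eq:norm},
$4\bar\theta_i^2\rho_{3,i}+\overline{\varepsilon}_i\geq d_i$,
$\gamma_2>d_T$, and $\gamma_3>4\mathfrak{a}_0\bar\theta_C$, so
\eqref{eq:gains} holds. Since $\|y\|\leq\|\zeta\|$ and
$\beta_1/\beta_2\leq\underline m/\overline m$, Theorem~\ref{thm:main} applies.
A maximal Filippov solution that is bounded on bounded time intervals is
complete \cite[\S7]{Filippov1988}, and the three limits follow.
\end{proof}

\begin{rem}
Once $\widetilde E$ stays at zero, the terms $W_i\widetilde E$ in
\eqref{eq:laws} vanish. Under \eqref{eq:gains}, and along the exact solutions
covered by Theorem~\ref{thm:main}, the skew-symmetric penalty therefore acts
on the weights only for a finite time.
\end{rem}

\section{Comparison of Gain Conditions}\label{sec:compare}

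This section determines when the majorants used in \cite{Hart2025} satisfy
\eqref{eq:norm} with nothing added. They bound the remainder
\[
R_i\triangleq\Phi_i(x,\theta^*)-\Phi_i(x,\hat\theta)
-\Phi_i'(x,\hat\theta)(\theta^*-\hat\theta)
\]
and the time derivative of $R_M$. Specifically,
$\rho_{3,i}\geq\rho_{0,i}(\overline{q_{d,i}})$, where $\rho_{0,i}$ is the
polynomial in the bound
$\|R_i\|\leq\rho_{0,i}(\|x\|)\|\theta^*-\hat\theta\|^2$ of
\cite[Thm.~1]{Patil2025}. The number
$2\bar\theta_M^2\rho_{3,M}+4\bar\theta_M^2\rho_{3,T}$ is the bound assigned to
$\|\frac{d}{dt}R_M\|$ when $\|x\|\leq\overline{q_d}$ and
$\|\dot x\|\leq\overline{\dot q_d}$.

\begin{prop}\label{prop:compare}
\textup{(i)} If the bound on $\|\frac{d}{dt}R_M\|$ is valid for all constant
weights $\theta^*,\hat\theta\in\Theta_M$, then the second inequality in
\eqref{eq:norm} holds.

\textup{(ii)} If $\rho_{0,i}$ is the explicit polynomial of
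\cite[Eq.~(21)]{Patil2025}, then the first inequality in \eqref{eq:norm} holds
whenever
\begin{equation}
(h_i+1)L_{out,i}\,\mathfrak{b}_0\bar\theta_i\geq1.\label{eq:mild}
\end{equation}
\end{prop}

\begin{proof}
(i) Take $\hat\theta=0$ and any $\theta^*\in\Theta_M$, with output matrix
$v^*$. At zero weights the DNN vanishes, and so do its derivatives with
respect to all inner layers. Hence
\[
R_M=\Phi_M(x,\theta^*)-v^{*\top}\phi_{h_M,M}(0),\qquad
\tfrac{d}{dt}R_M=\partial_x\Phi_M(x,\theta^*)\dot x.
\]
The maximum of $\|\frac{d}{dt}R_M\|$ over the admissible $x$, $\dot x$, and
$\theta^*$ is $d_T$.

(ii) The cited polynomial is
\[
\rho_{0,i}=\frac{L_{out,i}}{2}\sum_{p=0}^{h_i}\sum_{j=0}^{h_i}
\bigl(\mathcal{R}_{h_i,p,j}\mathcal{Q}_j\mathcal{Q}_p
+\mathcal{T}_{h_i,j}\mathcal{Q}_j\bigr).
\]
The factors, defined in \cite[Lem.~3]{Patil2025}, are nonnegative, with
$\mathcal{T}_{h_i,h_i}=\mathfrak{b}_0$ and
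$\mathcal{Q}_{h_i}\geq\mathfrak{a}_0$. Keeping only the terms
$\mathcal{T}_{h_i,h_i}\mathcal{Q}_{h_i}$ and using \eqref{eq:mild} gives
\[
\rho_{3,i}\geq\tfrac12(h_i+1)L_{out,i}\,\mathfrak{a}_0\mathfrak{b}_0
\geq\frac{\mathfrak{a}_0}{2\bar\theta_i}.\qedhere
\]
\end{proof}

For tanh networks $\mathfrak{b}_0\geq1$, so \eqref{eq:mild} holds at every
depth and width once $\bar\theta_i\geq1/2$. For the two-link robot simulated
in \cite{Hart2025}, where each initial weight is drawn from $(-1,1)$, it holds
once $\bar\theta_i\geq1/4$.

If \eqref{eq:mild} fails, then meeting the first inequality in
\eqref{eq:norm} may increase the term $4\bar\theta_i^2\rho_{3,i}$, by at most
$2\mathfrak{a}_0\bar\theta_i$. In that case Corollary~\ref{cor:orig} is proved
for the increased majorant. No claim is made for majorants that violate
\eqref{eq:norm}.

\section{Conclusions}

The convergence theorem for the SS-LbPINN, with its majorants chosen as in
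\eqref{eq:norm}, follows from a bound on the DNN outputs and two scalar
differential inequalities. The same argument gives exponential tracking and
finite-time convergence of the prediction error. Because the update laws enter
only through \eqref{eq:proj}, Theorem~\ref{thm:main} applies to any absolutely
continuous adaptation that keeps the weights in their search spaces. The
analysis does not address the accuracy of the learned models, which
\cite{Hart2025} studies by simulation.

\end{document}
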